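\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\Rr}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title[A short proof for optimal ship forms]{A short proof of well-posedness and regularity for optimal ship forms based on Michell's wave resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dambrine, Pierre and Rousseaux showed that exactly one thin hull of prescribed volume minimizes the sum of the wave and viscous resistances, and that this hull is symmetric, continuous with respect to the speed, and of class $W^{2,p}$ for every finite $p$. We give a short proof of this result. Both constraints are absorbed into the functional, after which a single comparison bounds the Laplacian of the optimal hull. The proof also shows that the dependence on the speed is locally Lipschitz.
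\end{abstract}
\maketitle

\section{Introduction}

A ship moving in calm water loses energy by making waves and by friction. For a thin ship, Michell's formula~\cite{Michell} expresses the wave resistance as a quadratic form in the function which describes the hull. This form is too degenerate to select a best hull (see~\cite{Kostyukov}), but the situation changes when friction is included. With a constant drag coefficient, the viscous resistance is proportional to the wetted area, whose variable part is, to leading order, a Dirichlet integral.

Dambrine, Pierre and Rousseaux~\cite{DPR} minimized the sum of these two terms among nonnegative functions of given integral on a rectangle. Their main result has three parts: the minimizer exists, is unique and has fore-and-aft symmetry; it varies continuously in $H^1$ with the speed; and it is $W^{2,p}$ for all $p<\infty$, hence $C^1$, up to the boundary. These are Theorems~3.1, 3.6 and~3.10 of~\cite{DPR} (we use the numbering of the 2014 preprint). Existence is obtained there by weak compactness, and continuity by $\Gamma$-convergence. Regularity takes three steps: an Euler-Lagrange inequality with a multiplier for the volume, a Lewy-Stampacchia estimate proved by means of a second obstacle problem, and Grisvard's theory of mixed boundary problems in polygons~\cite{Grisvard}. The later papers~\cite{DP1,DP2} address a different problem, in which the support of the hull is also unknown. We know of no other proof for the fixed rectangle.

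In this note, we prove the three statements under the same assumptions by a shorter route. The main change concerns regularity. By homogeneity, the volume constraint can be removed by subtracting a constant from the kernel of the wave resistance. The sign constraint can be removed by replacing a function with its absolute value. The optimal hull then minimizes, \emph{over the whole space}, a Dirichlet integral plus a term which is locally Lipschitz in $L^1$, and this forces its Laplacian to be bounded. No auxiliary problem or approximation is involved. A reflection then turns the sides and corners into interior points, so that the interior $L^p$ estimate for the Laplacian replaces the theory of polygons. Existence and continuity follow from the projection theorem, without weak convergence.

Several ingredients are borrowed. The kernel and the symmetry argument are those of~\cite{DPR}. Removing a sign constraint by means of the positive part is a known device for the classical obstacle problem: see~\cite[Lemma~1.4]{PSU} and~\cite[Section~4.3]{Minne}, where it is followed by a regularization, and~\cite[Chapter~5]{FR}. Proposition~\ref{propLap} adapts this idea to a nonlocal functional with a volume constraint. The proof of continuity is the usual stability argument for variational inequalities~\cite[Chapter~II]{KS}, and reflection across the sides of a rectangle is classical. No result of~\cite{DPR} is used.

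Section~\ref{sec2} sets up the problem, Section~\ref{sec3} contains the proofs, and Section~\ref{sec4} comments on their scope.

\section{Setting of the optimization problem}
\label{sec2}

A hull of length $L$ and draft $T$ is described by its half-breadth, a function of $X=(x,z)$ in $\Omega=(-L/2,L/2)\times(0,T)$, where $z$ is the depth. We write $\|\cdot\|_p$ for the $L^p$ norm on $\Omega$ or on $\Omega\times\Omega$, and we set
$$H=\{u\in H^1(\Omega)\ :\ u=0\mbox{ on the sides }x=\pm L/2\mbox{ and }z=T\},\qquad \|u\|_H=\|\nabla u\|_2,$$
boundary values being understood as traces. By Poincar\'e's inequality, $H$ is a Hilbert space, its norm is equivalent to the $H^1$ norm, and $\|u\|_1\le c_\Omega\|u\|_H$ for some constant $c_\Omega$. The hulls of half-volume $V>0$ form the nonempty closed convex set
$$C_V=\Big\{u\in H\ :\ u\ge 0\mbox{ a.e.},\ \int_\Omega u=V\Big\}.$$

Let $\rho$ be the density of the water, $g$ the gravity, $U$ the speed, and $v=g/U^2$. As in~\cite{DPR}, we fix $\Lambda<\infty$ and an arbitrary finite nonnegative Borel measure $\mu$ on $[1,\Lambda]$. The wave resistance is
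\begin{equation}
\label{defR}
R(v,u)=\frac{4\rho gv}{\pi}\int_1^\Lambda|T_u(v,\lambda)|^2d\mu(\lambda),\qquad
T_u(v,\lambda)=\int_\Omega\partial_xu\;e^{-\lambda^2vz}e^{-i\lambda vx}\,dxdz.
\end{equation}
The choice $d\mu=\lambda^2(\lambda^2-1)^{-1/2}d\lambda$ gives Michell's integral cut off at $\Lambda$, and atomic measures give its quadratures. For a viscous parameter $\epsilon>0$, the total resistance is
$$N(u)=\epsilon\|u\|_H^2+R(v,u).$$
{\bf Problem $\mathcal{P}^{\Lambda,\epsilon}$} consists in minimizing $N$ over $C_V$.

For $u\in H$, an integration by parts in $x$ gives $T_u=i\lambda v\int_\Omega u\,e^{-\lambda^2vz}e^{-i\lambda vx}$. Hence $N(u)=b(u,u)$, where $b$ is the symmetric bilinear form
$$b(u,h)=\epsilon\int_\Omega\nabla u\cdot\nabla h+\iint_{\Omega\times\Omega}k_v(X,X')\,u(X)h(X')\,dXdX'$$
and
$$k_v(X,X')=\frac{4\rho gv^3}{\pi}\int_1^\Lambda\lambda^2\cos\big(\lambda v(x-x')\big)e^{-\lambda^2v(z+z')}d\mu(\lambda).$$
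The integrand is smooth in all its variables, and $\mu$ is a finite measure on a compact interval. Therefore
\begin{equation}
\label{kLip}
v\mapsto k_v\ \mbox{ is locally Lipschitz from }(0,\infty)\mbox{ into }L^\infty(\Omega\times\Omega).
\end{equation}

\section{Solution of the optimization problem}
\label{sec3}

\subsection{Existence, uniqueness and symmetry of the optimum}

\begin{theo}
\label{theowp}
For all $\epsilon,v>0$, problem $\mathcal{P}^{\Lambda,\epsilon}$ has exactly one solution $f^{\epsilon,v}$, and this solution is even in $x$.
\end{theo}
\begin{proof}
Since $0\le R(v,u)\le c_\Omega^2\|k_v\|_\infty\|u\|_H^2$, the form $b$ is an equivalent inner product on $H$. By the projection theorem~\cite[Theorem~5.2]{Brezis}, the set $C_V$ has a unique point $f$ of least $b$-norm, and
\begin{equation}
\label{proj}
b(f,h-f)\ge 0\qquad\forall h\in C_V.
\end{equation}
The function $\check f(x,z)=f(-x,z)$ lies in $C_V$, and $N(\check f)=N(f)$ because $T_{\check f}=-\overline{T_f}$. Thus $\check f=f$.
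\end{proof}

\begin{rem}
As noted in~\cite[Remark~3.2]{DPR}, this theorem does not need the cut-off, and the same is true of our proof. Let $\Lambda=\infty$, and let $\mu([1,\lambda])$ grow at most polynomially, as it does in Michell's formula and in Sretensky's formula for a canal. We replace $H$ by $H_\mu=\{u\in H:N(u)<\infty\}$, with the Hilbertian norm $N^{1/2}$. This space is complete: a Cauchy sequence $(u_n)$ has a limit $u$ in $H$, and the limit of $T_{u_n}$ in $L^2(\mu)$ must be its pointwise limit $T_u$. The closed convex set $C_V\cap H_\mu$ is nonempty, since $T_u$ decays exponentially in $\lambda$ when $u\in C_c^\infty(\Omega)$. The projection theorem applies as before.
\end{rem}

\subsection{Dependence of the optimum on the speed}

We let $\epsilon$ vary together with $v$. This covers the physical case $\epsilon=C_d\rho g/(2v)$, where $C_d$ is the drag coefficient.

\begin{theo}
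\label{theocont}
The map $(\epsilon,v)\mapsto f^{\epsilon,v}$ is continuous, and in fact locally Lipschitz, from $(0,\infty)^2$ into $H$.
\end{theo}
\begin{proof}
Let $b,f$ correspond to $(\epsilon,v)$, let $\bar b,\bar f$ correspond to $(\bar\epsilon,\bar v)$, and put $d=f-\bar f$. By~\eqref{proj}, we have $b(f,d)\le0\le\bar b(\bar f,d)$, so
$$\epsilon\|d\|_H^2\le b(d,d)=b(f,d)-b(\bar f,d)\le(\bar b-b)(\bar f,d).$$
Since $\|\bar f\|_1=V$ and $\|d\|_1\le c_\Omega\|d\|_H$, it follows that
\begin{equation}
\label{stab}
\epsilon\|f-\bar f\|_H\le\|\bar f\|_H\,|\epsilon-\bar\epsilon|+c_\Omega V\|k_v-k_{\bar v}\|_\infty.
\end{equation}
By~\eqref{kLip}, the map is continuous. In particular, $\|\bar f\|_H$ is bounded on compact sets of parameters, and~\eqref{stab} is a Lipschitz estimate on such sets.
\end{proof}

\subsection{Regularity of the optimum}

We write $f=f^{\epsilon,v}$, and we define
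$$q=k_v-\frac{N(f)}{V^2}\in L^\infty(\Omega\times\Omega),\qquad M=\frac{V\|q\|_\infty}{\epsilon}.$$
The next proposition disposes of both constraints at once.

\begin{prop}
\label{propLap}
There is a function $w$ with $\|w\|_\infty\le M$ such that
\begin{equation}
\label{weak}
\int_\Omega\nabla f\cdot\nabla\varphi=\int_\Omega w\varphi\qquad\forall\varphi\in H.
\end{equation}
\end{prop}
\begin{proof}
If $u\in H$, then $|u|\in H$, with the same norm~\cite[Lemma~7.6]{GT}. For $u\ne0$, the function $V|u|/\|u\|_1$ belongs to $C_V$. As $N$ is quadratic, we get $N(|u|)\ge N(f)\|u\|_1^2/V^2$. In other words,
\begin{equation}
\label{key}
E(u):=\epsilon\|u\|_H^2+\iint_{\Omega\times\Omega}q(X,X')\,|u(X)u(X')|\,dXdX'\ \ge\ 0=E(f)\qquad\forall u\in H.
\end{equation}
Take $u=f+t\varphi$, with $\varphi\in H$ and $t>0$. By the triangle inequality,
$$\iint_{\Omega\times\Omega}\Big||u(X)u(X')|-|f(X)f(X')|\Big|\,dXdX'\le 2tV\|\varphi\|_1+t^2\|\varphi\|_1^2,$$
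and so
$$0\le E(f+t\varphi)-E(f)\le 2t\epsilon\Big(\int_\Omega\nabla f\cdot\nabla\varphi+M\|\varphi\|_1\Big)+O(t^2).$$
We divide by $t$, let $t\to0$, and do the same with $-\varphi$. This gives
$$\Big|\int_\Omega\nabla f\cdot\nabla\varphi\Big|\le M\|\varphi\|_1\qquad\forall\varphi\in H.$$
Since $H$ is dense in $L^1(\Omega)$, whose dual is $L^\infty(\Omega)$, the proposition follows.
\end{proof}

What remains is a linear question. We use the interior Calder\'on-Zygmund estimate (see~\cite[Theorem~1.1]{PSU} or~\cite[Chapter~9]{GT}): if $D\subset\Rr^2$ is a bounded open set containing $\overline\Omega$, if $1<p<\infty$, and if $u\in L^1(D)$ has its distributional Laplacian in $L^p(D)$, then $u\in W^{2,p}(\Omega)$ and
\begin{equation}
\label{CZ}
\|u\|_{W^{2,p}(\Omega)}\le C(p,\Omega,D)\big(\|u\|_{L^1(D)}+\|\Delta u\|_{L^p(D)}\big).
\end{equation}

\begin{theo}
\label{theoreg}
For every $1\le p<\infty$, we have $f^{\epsilon,v}\in W^{2,p}(\Omega)$, with norm at most $C(p,\Omega)(V+M)$. Consequently, $f^{\epsilon,v}\in C^1(\overline\Omega)$.
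\end{theo}
\begin{proof}
The rectangle $D=(-3L/2,3L/2)\times(-T,2T)$ consists of nine copies of $\Omega$. For $u\in L^2(\Omega)$, let $\tilde u\in L^2(D)$ be the extension obtained by odd reflection across $x=\pm L/2$ and $z=T$, and even reflection across $z=0$. We claim that $-\Delta\tilde f=\tilde w$ in $D$. To see this, consider the orthogonal basis of $L^2(\Omega)$ formed by
$$e_{jl}(x,z)=\sin\frac{j\pi(x+L/2)}{L}\,\cos\frac{(l-1/2)\pi z}{T}\qquad(j,l\ge1).$$
The extension $\tilde e_{jl}$ is given by the same formula, so $-\Delta\tilde e_{jl}=\kappa_{jl}\tilde e_{jl}$ in $D$ for a constant $\kappa_{jl}$. We have $e_{jl}\in H$, and~\eqref{weak} and Green's formula yield
$$\int_\Omega w\,e_{jl}=\int_\Omega\nabla f\cdot\nabla e_{jl}=\kappa_{jl}\int_\Omega f\,e_{jl}.$$
There is no boundary term, because $\partial_ze_{jl}=0$ on $z=0$ and $f=0$ on the other sides. Thus, if $f=\sum c_{jl}e_{jl}$, then $\tilde f=\sum c_{jl}\tilde e_{jl}$ and $\tilde w=\sum\kappa_{jl}c_{jl}\tilde e_{jl}$ in $L^2(D)$. Termwise differentiation in the sense of distributions proves the claim.

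Since $|\tilde w|\le M$, estimate~\eqref{CZ} applied to $\tilde f$ gives the result for $1<p<\infty$, and hence for $p=1$. The last assertion is the Sobolev embedding $W^{2,3}(\Omega)\subset C^1(\overline\Omega)$.
\end{proof}

\begin{rem}
By~\eqref{kLip} and Theorem~\ref{theocont}, the constant $M$ is locally bounded in $(\epsilon,v)$. The last embedding being compact, $(\epsilon,v)\mapsto f^{\epsilon,v}$ is also continuous with values in $C^1(\overline\Omega)$.
\end{rem}

\section{Conclusion and perspectives}
\label{sec4}

Theorems~\ref{theowp}, \ref{theocont} and~\ref{theoreg} contain the main result of~\cite{DPR}, together with a Lipschitz dependence on the speed. Apart from its symmetry in $x$, the wave resistance enters the proofs only as a nonnegative quadratic form whose kernel satisfies~\eqref{kLip}, so any model with these properties can be treated in the same way. The shape of $\Omega$ plays no role in Proposition~\ref{propLap}. On the other hand, the comparison~\eqref{key} allows the support of the hull to grow, so it does not apply as it stands when the area of the support is prescribed, as in~\cite{DP1,DP2}.

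\end{document}
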